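# On the Learnability of All Regular Graph Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordered DAG languages are known to obey a Myhill-Nerode theorem and to be learnable in polynomial time from membership and equivalence queries. We extend both results to every recognisable language generated by a hyperedge replacement grammar, and thus to every MSO-definable language of bounded tree-width. The graphs need not be ordered, acyclic, connected, or of bounded degree. A single algorithm infers a canonical grammar $G$ for the target language in time polynomial in the sizes of $G$ and the counterexamples. It is not told the width of the language, and the degree of the polynomial does not depend on that width. Counterexamples are plain graphs that come without derivations.

## 1 Introduction

Molecules, program heaps, and the meanings of sentences are all modelled by graphs, and the admissible graphs of an application are naturally described by a grammar. Such grammars are laborious to write, so one would like to infer them. For hyperedge replacement grammars (HRGs), parsing stands in the way. Even a fixed HRG can have an NP-complete membership problem [15], so a learner may be unable to tell why its own hypothesis generates a given graph.

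Order-preserving DAG grammars [6] avoid this difficulty by generating only rooted acyclic graphs in which sharing is confined to the leaves and follows a prescribed order. Björklund, Björklund, and Ericson [5] gave a Myhill-Nerode theorem for their languages, and a polynomial-time learner in Angluin's model of a *minimal adequate teacher* (MAT) [2]. Such a teacher says whether a given graph belongs to the target language $L$. Given a grammar $H$, it returns $\bot$ if $H$ generates $L$, and otherwise a *counterexample* of its own choosing.

In this paper, we show that learning needs none of these restrictions on the graphs. Call a language *regular* if it is recognisable in the sense of Courcelle [11] and has bounded branch-width or, equivalently, bounded tree-width. These are exactly the recognisable languages generated by HRGs. They include all languages of bounded tree-width that are definable in counting monadic second-order logic [11], and for ordinary graphs the converse also holds [9]. We prove the following.

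- For each sufficient width, a regular language has a unique minimal unambiguous grammar that derives all decompositions of that width. Its size polynomially bounds the dimension of each connection matrix of the language (Theorem 12).
- If $L$ has width $k$, then the minimal grammar $G_L$ for width $4k$ is learnable in time polynomial in $|G_L|$ and the counterexamples. One algorithm and one polynomial serve for all $k$ (Theorem 17).
- For each fixed $k$, the minimal grammar for the optimal width $k$ is learnable in polynomial time as well. The same theorem covers the grammars of [5] of any fixed rank (Theorem 18).

The main problem is a counterexample $g$ that the hypothesis wrongly generates. We can compute a decomposition of $g$, but the hypothesis may reject this one and accept another. Our learner therefore maintains a second model, a linear automaton on decompositions of larger width. Local identities force this automaton to treat all narrow decompositions of a graph alike. Comparing it with the hypothesis then exposes a faulty derivation, and $g$ is never parsed.

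MAT learners for graphs are known for context-deterministic formal graph systems [17], series-parallel pomsets [18], and certain partition functions [22]. Shoudai et al. [27] identify bounded-degree languages with the finite context property in the limit. Efficient parsing has been extended beyond DAGs, but still under an order condition [7]. Tree-automata learners [14, 26] apply to all regular graph languages if the teacher supplies derivation trees, which is the assumption we remove.

We use several known ideas. Myhill-Nerode theorems for bounded tree-width go back to [1, 12]. Courcelle and Lagergren [12] proved the tree-width counterpart of the equivalence in Theorem 12, to which we add the polynomial bound. Lemmas 6 and 7 adapt typical sequences [8] and dealternation [10]. Lemma 4 is a tree version of the reconfiguration of linear orders in [3]; see [13, 19] for related equational results. Testing hypotheses against identities is done in [18, 21], and our linear table follows [4, 16].

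## 2 Preliminaries

*Graphs.* We fix a ranked alphabet $\Sigma$ and an upper bound $\rho\ge1$ on its ranks. A *graph* has finite sets of nodes and of $\Sigma$-labelled edges. Each edge is attached to a non-repeating sequence of nodes whose length is the rank of its label. A graph $g$ also has a non-repeating sequence $ext(g)$ of *external* nodes, whose length is the *rank* of $g$. To *unmark* a graph is to make this sequence empty. Isomorphic graphs are identified.

A graph is *proper* if it has an edge and no isolated node. A *language* is a set $L$ of proper graphs of rank 0; isolated nodes and loops can be modelled with additional labels. We write $L(g)\in\{0,1\}$ for membership. All linear algebra is over $\mathbb F_2$.

*Connection matrices.* For graphs $c$ and $h$ of equal rank, $c[\![h]\!]$ is obtained from their disjoint union by merging corresponding external nodes and unmarking. The matrix $M_r$ of $L$ has a row for each proper graph $h$ of rank $r$, a column for each graph $c$ of rank $r$, and entries $L(c[\![h]\!])$. The language is *recognisable* if every $M_r$ has finitely many distinct rows. Equivalently, the dimension $\dim M_r$ of every row space is finite. We put $D_W=\sum_{r\le W}\dim M_r$.

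*Operators and terms.* An *operator* $\psi$ of arity $m$ is a proper graph in which $m$ edges, the *holes*, carry the variables $x_1,\dots,x_m$ in place of terminal labels. We exclude graphs whose only edge is a hole. The graph $\psi(h_1,\dots,h_m)$ results from replacing each hole by a graph $h_i$ of the same rank, merging $ext(h_i)$ with the nodes attached to the hole.

A *signature* $\Omega$ is a finite set of operators. An $\Omega$-*term* $t$ evaluates to a proper graph, its *value*. The rank of $t$ and the bit $L(t)$ are those of the value, and the *size* $|t|$ is the number of its edges. An *open term* may contain variables, each at most once, and its value has holes. A *context* $C$ is an open term of rank 0 with exactly one variable $x$, and $C[t]$ denotes substitution. Every context acts on values as some column of a connection matrix does.

The signature $\Psi_w$ consists of all operators of rank at most $w$ whose edges are either one terminal edge, or two holes of rank at most $w$. It has $(w+2)^{O(w+1)}$ elements.

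*Grammars.* An $\Omega$-*grammar* $G=(N,I,P)$ has ranked nonterminals $N$, initial nonterminals $I$ of rank 0, and productions $A\to\psi(A_1,\dots,A_m)$ with $\psi\in\Omega$. Nonterminals derive terms in the usual way. We write $G(t)=1$, and say that $G$ *accepts* $t$, if an initial nonterminal derives $t$. The values of the accepted terms form $\mathcal L(G)$. Thus $G$ is an HRG, and we let $|G|=|N|+|P|$. The grammar is

- *deterministic* if no two productions have the same right-hand side,
- *unambiguous* if, as in [5], no graph is generated by two nonterminals, and
- *complete* if it accepts every $\Omega$-term whose value is in $\mathcal L(G)$.

## 3 Decompositions

This section collects the facts about terms that are needed later. Let $g$ be a proper graph with edge set $E$. For $X\subseteq E$, let $V(X)$ be the set of nodes incident with $X$. The *boundary* $\partial X$ consists of the nodes in $V(X)$ that are external or lie in $V(E\setminus X)$.

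**Definition 1 (Width).** A *decomposition* of $g$ is an ordered binary tree whose leaves are the edges of $g$. Each position is identified with the set of edges below it, called a *cluster*. The width of the decomposition is the largest $|\partial X|$ over its clusters. The *width* of $g$ is the least width of a decomposition, and the width of a language is the supremum over its members.

For graphs of rank 0, this is branch-width [24]. Given a decomposition $T$ and a nonempty $Z\subseteq E$, the restriction $T|Z$ is the tree whose clusters are the nonempty sets $X\cap Z$ with $X$ a cluster of $T$.

**Observation 2.** A $\Psi_w$-term for $g$ amounts to a decomposition in which each cluster $X$ carries a non-repeating sequence $\mu(X)$ of at most $w$ nodes, such that
$$\partial X\subseteq\mu(X)\subseteq V(X),\qquad \mu(E)=ext(g),\qquad \mu(X)\subseteq\mu(X_1)\cup\mu(X_2),$$
where the last condition applies if $X$ has children $X_1,X_2$. Here $\mu(X)$ lists the external nodes of the subterm at $X$.

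If a cluster $Z$ is partitioned into clusters $Z_1,\dots,Z_m$, then the open term between $Z$ and the $Z_i$ evaluates to holes attached to the $\mu(Z_i)$, with external sequence $\mu(Z)$. This value does not depend on the intermediate clusters. The same holds if some leaves are kept as terminal edges.

Fix an order of the nodes in which $ext(g)$ is increasing. Letting each $\mu(X)$ list $\partial X$ in this order gives the *standard term* of a decomposition. Hence $g$ has a $\Psi_w$-term if and only if its width is at most $w$.

The next lemma uses the method of Robertson and Seymour [25].

**Lemma 3.** *Given $k\ge\rho$ and a proper graph $g$ of rank 0 with $n$ edges, one can in time $2^{O(k)}n^{O(1)}$ either find a $\Psi_{4k}$-term for $g$ or conclude that its width exceeds $k$.*

*Proof.* Starting from $E$, we split every cluster $X$ with $|X|\ge2$ and $|\partial X|\le4k$ into two clusters with boundaries of size at most $4k$. If $|\partial X|\le3k$, we split off any edge.

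Otherwise, assign each node of $\partial X$ to an incident edge in $X$. The weight of an edge set is the number of nodes assigned to its members. We look for $Y\subseteq E$ such that $|\partial Y|\le k$ and both $Y$ and $E\setminus Y$ weigh more than $k$. Every node in $\partial(X\cap Y)$ lies in $\partial Y$ or is assigned to an edge of $Y$. So $|\partial(X\cap Y)|<|\partial X|$, and likewise for $X\setminus Y$. Both sets are nonempty.

If $g$ has a decomposition of width at most $k$, then $Y$ exists. Descend from its root to heavier children until the weight is at most two thirds of the total. This happens because a single edge weighs at most $k$. The cluster reached and its complement then each have at least a third of the weight. To find $Y$, try the at most $2^{4k}$ bipartitions of the edges of positive weight, and compute a minimum node cut for each. ∎

### 3.1 Local rewriting

A *$W$-law* is a pair $(p,q)$ of open $\Psi_W$-terms with the same variables, the same value, and at most four leaves each. We write $s\sim_W t$ if $t$ can be obtained from $s$ by repeatedly replacing a subterm $p(t_1,\dots,t_m)$ with $q(t_1,\dots,t_m)$, for $W$-laws $(p,q)$. This relation is a congruence, and it preserves values.

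**Lemma 4.** *If a $\Psi_u$-term $s$ and a $\Psi_v$-term $t$ have the same value, then $s\sim_{u+v}t$.*

*Proof.* We first make both terms standard by replacing the sequences $\mu(X)$ one at a time, from the root downwards. The conditions of Observation 2 are maintained, since $\partial X\subseteq\partial X_1\cup\partial X_2$. Each step changes only the operators at a cluster and at its parent, so it applies a law with at most three leaves.

Let $T$ and $T'$ be the two decompositions. We identify trees with their standard terms, always taking boundaries in the whole graph. We claim that
$$T|Z\sim_{u+v}T'|Z$$
whenever $Z=X\cap Y\neq\emptyset$ for clusters $X$ of $T$ and $Y$ of $T'$. The case $X=Y=E$ proves the lemma. All clusters that occur below are such intersections. Since $\partial(X\cap Y)\subseteq\partial X\cup\partial Y$, all terms are over $\Psi_{u+v}$.

We use induction on $|X|+|Y|$. The case $|Z|=1$ is trivial. If $Z$ is contained in a child of $X$ or of $Y$, the induction hypothesis applies directly. Otherwise, let $X_1,X_2$ and $Y_1,Y_2$ be the children, and put $t_{ij}=T'|(X_i\cap Y_j)$. Omitting empty parts, the induction hypothesis gives
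$$T|Z=\big(T|(X_1\cap Y),\,T|(X_2\cap Y)\big)\sim\big(T'|(X_1\cap Y),\,T'|(X_2\cap Y)\big)=\big((t_{11},t_{12}),(t_{21},t_{22})\big).$$
Applied first to the pairs $(X,Y_j)$ and then to the pairs $(X_i,Y_j)$, it also gives
$$T'|Z\sim\big(T|(X\cap Y_1),\,T|(X\cap Y_2)\big)\sim\big((t_{11},t_{21}),(t_{12},t_{22})\big).$$
By Observation 2, the two resulting terms differ by one law. ∎

### 3.2 Separable signatures

We now isolate a property that $\Psi_w$ shares with the operators of [5].

**Definition 5 (Separability).** A signature $\Omega$ is *separable* if for each $\ell$ there is a number $d(\ell)$ with the following property. Let $g$ be the value of an $\Omega$-term of rank 0, and let $Y$ be a set of its edges with $|\partial Y|\le\ell$. Then $g$ has an $\Omega$-term whose positions can be coloured so that

1. the edges in $Y$ are introduced at red positions and the others at blue positions, and
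2. there are at most $d(\ell)$ *colour changes*, that is, parent-child pairs of different colours.

**Lemma 6.** *Let $r_0,\dots,r_m,b_0,\dots,b_m\in\mathbb N$ satisfy $r_i+b_i\le u$ for all $i$. There is a monotone lattice path from $(0,0)$ to $(m,m)$ that consists of at most $8u+4$ straight runs, and all of whose points $(i,j)$ satisfy $r_i+b_j\le u$.*

*Proof.* Some path satisfies the inequality: go from $(i,i)$ to $(i+1,i+1)$ via $(i+1,i)$ if $r_{i+1}\le r_i$, and via $(i,i+1)$ otherwise.

Suppose that one end of a subpath minimises $r$ on that subpath and the other end minimises $b$. Then the subpath can be replaced by two runs. One varies $i$ with $b$ at its minimum, and the other varies $j$ with $r$ at its minimum. The inequality is preserved.

Cut the path at a point $p_0$ that minimises $r$. By symmetry, it suffices to reduce the first half to $4u+2$ runs. On the prefix ending in $p_t$, let $p_{t+1}$ be the earliest point that minimises $b$ if $t$ is even, and $r$ if $t$ is odd. Each stretch from $p_{t+1}$ to $p_t$ can be replaced by two runs.

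Suppose that $t\ge1$ and $p_t\ne(0,0)$. The predecessor of $p_t$ has a larger value of the function that $p_t$ was chosen to minimise. The two points therefore share the other coordinate, so $p_{t+1}$ strictly precedes $p_t$. It follows that $b$ strictly increases along $p_1,p_3,\dots$ until $(0,0)$ is reached. As $0\le b\le u$, we have $p_{2u+1}=(0,0)$. ∎

**Lemma 7.** *Every $\Psi_w$ is separable.*

*Proof.* Take a decomposition $T$ of $g$ of width at most $w$, and put $Q=\partial Y$. Call the edges in $Y$ red and the others blue. Then $Q$ is the set of nodes incident with both colours.

A cluster is *dirty* if it contains all edges incident with some node of $Q$, and *clean* otherwise. Leaves are clean, and so are subclusters of clean clusters. For clean $X$, both $\partial(X\cap Y)$ and $\partial(X\setminus Y)$ are contained in $\partial X$. Hence $T|(X\cap Y)$ and $T|(X\setminus Y)$ have width at most $w$. To *tidy* $X$ is to replace its subtree by the join of these two trees, omitting an empty one. This leaves at most one colour change within the subtree. If $Q=\emptyset$, we tidy the root and are done.

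Otherwise, there are at most $\ell$ minimal dirty clusters. So at most $2\ell$ dirty clusters have zero or two dirty children, and we call them *special*. The remaining dirty clusters form at most $2\ell$ chains. The *status* of $v\in Q$ in an edge set tells whether the set contains none, some but not all, or all of the edges at $v$. It changes at most twice along a chain. We also call a chain cluster special if some status in it differs from that in its dirty child. There are now at most $2\ell+4\ell^2$ special clusters. We colour them red and tidy their clean children.

It remains to treat each maximal chain $X_0\subset\dots\subset X_m$ in which only $X_0$ is special. Let
$$Z_{ij}=(X_i\cap Y)\cup(X_j\setminus Y).$$
All statuses are constant between $X_0$ and $X_m$, and a node outside $Q$ meets only one colour. Therefore $|\partial Z_{ij}|=s+r_i+b_j$. Here $s$ counts the boundary nodes in $Q$, while $r_i$ counts the purely red nodes of $\partial X_i$ and $b_j$ the purely blue nodes of $\partial X_j$.

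Apply Lemma 6 with $u=w-s$, and replace the chain by the sets $Z_{ij}$ along the resulting path, skipping steps that add nothing. Each remaining step adds the red or the blue part of a clean cluster. We decompose this part by restricting $T$, and give its colour to that subtree and to the new chain cluster. The width stays at most $w$, and the chain contributes at most $8w+4$ colour changes. In total, there are $O(\ell^2(w+1))$ changes. ∎

Let $\Delta_r$ consist of the $a$-concatenations and 2-concatenations of [5] whose arguments and results have at most $r$ external nodes. To obtain terms of rank 0, we add an unmarked copy of each such operator whose only external node is its root. Recall that an $a$-concatenation hangs its arguments below distinct targets of a terminal edge and merges some leaves. A 2-concatenation merges the roots and the external leaves of two graphs. As in [5, Definition 11], the nonterminals of a production with a 2-concatenation may differ from one another.

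**Lemma 8.** *Every $\Delta_r$ is separable.*

*Proof.* Give each $a$-concatenation the colour of its terminal edge. For each non-leaf node $v$, the subterms for the outgoing edges of $v$ are joined by a possibly trivial tree of 2-concatenations. Unless $v$ is the root, this tree hangs below the position that introduces the incoming edge of $v$.

If $v\notin\partial Y$, all these edges have the same colour, which we give to the tree. If $v\in\partial Y$, we use associativity and commutativity to join the red subterms, then the blue ones, and finally the two results. This causes at most two colour changes at $v$, so $d(\ell)=2\ell$ suffices. ∎

## 4 A Myhill-Nerode theorem

The congruence below only inspects terms over a given signature. We show that it nevertheless controls every way of cutting a graph in two.

**Definition 9 (Nerode grammar).** For $\Omega$-terms of equal rank, let $s\equiv t$ if $L(C[s])=L(C[t])$ for all $\Omega$-contexts $C$. A term $t$ is *live* if $L(C[t])=1$ for some $C$, and $\nu_\Omega$ is the number of live classes. If $\nu_\Omega$ is finite, then $G_{L,\Omega}$ is the grammar that has the live classes as nonterminals, and the production
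$$[\psi(t_1,\dots,t_m)]\to\psi([t_1],\dots,[t_m])$$
for each live term $\psi(t_1,\dots,t_m)$. A class $[t]$ of rank 0 is initial if $L(t)=1$.

By induction, each nonterminal derives exactly its members. So $G_{L,\Omega}$ is deterministic and accepts exactly the $\Omega$-terms with value in $L$. It is unambiguous because terms of equal value are equivalent. Note also that $\Omega\subseteq\Omega'$ implies $\nu_\Omega\le\nu_{\Omega'}$. We say that $\Omega$ *covers* $L$ if every member of $L$ has an $\Omega$-term.

**Lemma 10.** *If $\Omega$ is separable and covers $L$, and $\nu_\Omega$ is finite, then $\dim M_\ell\le f\cdot\nu_\Omega^{\,d(\ell)}$, where $f$ depends only on $\Omega$ and $\ell$.*

*Proof.* For every nonzero entry $(h,c)$ of $M_\ell$, take a coloured term for $c[\![h]\!]$ as in Definition 5, with the edges of $h$ red. Cutting it at the colour changes yields monochromatic open terms, the *regions*. A *port* of a region is a node of its value that is external or attached to a hole. The *pattern* of the term records

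- the tree of regions, with their colours;
- for each region, its ports, its external sequence, and the attachments of its holes;
- for each port, whether the corresponding node of $c[\![h]\!]$ meets only red edges, only blue edges, or both, and in the last case its index in $ext(h)$.

The number $p$ of patterns is bounded in terms of $\Omega$ and $\ell$.

Suppose that the terms for $(h,c)$ and $(h',c')$ have the same pattern. Combine the red regions of the first with the blue regions of the second. The pattern determines which ports are merged, and any other node only meets edges of its own region. So the red edges form $h$, the blue edges form $c'$ without its isolated nodes, and the two parts share exactly the indexed ports. Since $h'$ and $c'[\![h']\!]$ are proper, the isolated nodes of $c'$ are precisely its external nodes whose indices are absent from the pattern. The combined term thus has the value $c'[\![h]\!]$.

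For a pattern $\pi$, let $R_\pi$ and $K_\pi$ be the sets of rows and columns that occur in entries with this pattern. Fix red regions for each $h\in R_\pi$ and blue regions for each $c\in K_\pi$. The combined term has at most one derivation in $G_{L,\Omega}$. Hence, on $R_\pi\times K_\pi$,
$$L(c[\![h]\!])=\sum_q\alpha_q(h)\,\beta_q(c).$$
Here $q$ ranges over the assignments of nonterminals to the colour changes. The bit $\alpha_q(h)$ says that every red region can be derived in accordance with $q$, where the top region must be derived from an initial nonterminal. The bit $\beta_q(c)$ says the same of the blue regions. This submatrix therefore has dimension at most $\nu_\Omega^{\,d(\ell)}$.

Finally, group the rows $h$ by the set $\{\pi\mid h\in R_\pi\}$. Within a group, each nonzero column lies in $K_\pi$ for some $\pi$ in this set. So each of the at most $2^p$ groups has dimension at most $p\,\nu_\Omega^{\,d(\ell)}$. ∎

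With some room in the width, the exponent becomes an absolute constant.

**Lemma 11.** *Let $L$ have width at most $k$, where $k\ge\rho$, and let $\nu=\nu_{\Psi_{4k}}$ be finite. Then $D_{20k}\le\big((k+1)^k(\nu+1)\big)^{O(1)}$.*

*Proof.* We first count the nonzero rows of rank at most $3k$. If $h$ has such a row, then the unmarked $h$ is a subgraph of a member of $L$, so it has width at most $k$. The external nodes add at most $3k$ to each boundary. Hence $h$ has a $\Psi_{4k}$-term $t_h$.

Let $c[\![h]\!]\in L$. If $c$ has no edges, then $c[\![h]\!]$ is the unmarked $h$. Otherwise, $c$ without its isolated nodes has a $\Psi_{4k}$-term $t_c$, by the same argument. As those isolated nodes are external, $c$ acts as a context $\psi(x,t_c)$ with $\psi\in\Psi_{4k}$. The row of $h$ is thus determined by $[t_h]$ and by whether the unmarked $h$ is in $L$. This gives at most $2(\nu+3k+1)$ distinct rows.

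Now let $h$ have a nonzero row and rank at most $20k$. Take a decomposition of the unmarked $h$ of width at most $k$. Assign each external node to an incident edge, and weigh edge sets as in Lemma 3. A cluster is *heavy* if it weighs more than $k$, and *light* otherwise. Leaves are light.

We partition the edges into $O(1)$ parts of weight at most $k$, each of which is a cluster or the difference of two nested clusters. If the root is light, one part suffices. Otherwise, there are fewer than 20 minimal heavy clusters, and we take their children as parts. The heavy clusters with exactly one light child form fewer than 40 chains. Along each chain, we greedily collect consecutive light children into parts of weight at most $k$. Two successive parts together weigh more than $k$, so the chains yield at most 80 parts in all.

In $h$, each part has at most $2k+k$ boundary nodes. So $h=\psi(h_1,\dots,h_m)$, where $m\le120$, each $h_i$ has rank at most $3k$ and a nonzero row, and $\psi$ consists of $m$ holes on at most $3km$ nodes. Replacing one $h_i$ at a time shows that $\psi$ and the rows of the $h_i$ determine the row of $h$. There are $(k+1)^{O(k)}$ choices of $\psi$, and the dimension is at most the number of distinct nonzero rows. ∎

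**Theorem 12 (Myhill-Nerode theorem).** *Let $\Omega$ be a separable signature that covers $L$. The following are equivalent:*

1. *$L$ is recognisable;*
2. *$\equiv$ has finite index;*
3. *$L$ is generated by a complete $\Omega$-grammar.*

*In this case, $\dim M_\ell$ is bounded by a polynomial in $\nu_\Omega$ that depends only on $\Omega$ and $\ell$. Moreover, $G_{L,\Omega}$ is the unique smallest complete unambiguous $\Omega$-grammar for $L$, up to renaming.*

*Proof.* Terms whose values have equal rows are equivalent, so (1) implies (2). Lemma 10 gives the converse and the bound. The grammar $G_{L,\Omega}$ shows that (2) implies (3). In a complete grammar, terms of equal rank that are derived by the same set of nonterminals are equivalent. So (3) implies (2).

Let $G$ be a complete unambiguous grammar for $L$ without useless nonterminals or productions. Suppose that $A$ derives $s$ and $t$, and that $L(C[s])=1$. By completeness, $G$ accepts $C[s]$. By unambiguity, the derivation uses $A$ at $s$. Hence $G$ accepts $C[t]$. By symmetry, $s\equiv t$.

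Each nonterminal thus determines a live class. By completeness, this map is onto the nonterminals of $G_{L,\Omega}$, and the induced map is onto its productions. A nonterminal is initial exactly if it derives a term with value in $L$. So $|G|\ge|G_{L,\Omega}|$, and equality makes the map an isomorphism. ∎

From here on, a regular language $L$ comes with the parameter $k=\max(\rho,\text{width of }L)$ and the *canonical grammar* $G_L=G_{L,\Psi_{4k}}$.

## 5 MAT learnability

The teacher answers MEMBER?$(g)$ for explicitly written graphs $g$, and EQUALS?$(H)$ for HRGs $H$. We let $n$ be the largest number of edges in a counterexample that the learner reads. The learner may continue after receiving $\bot$. It does so only to bring an already correct grammar into canonical form.

Let $L$ be recognisable and $\Omega$ a signature, which need not cover $L$. Choose $w\ge\rho$ such that every operator in $\Omega$ is the value of an open $\Psi_w$-term. This holds trivially for $\Omega=\Psi_w$, and in general when no operator has more than $w$ nodes. Substituting these open terms turns an $\Omega$-term $t$ into a $\Psi_w$-term $\hat t$ of the same value. Put $W=5w$.

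### 5.1 The linear table

For each $r\le W$, the learner keeps a set $B_r$ of $\Psi_W$-terms of rank $r$ and a set $C_r$ of $\Psi_W$-contexts for that rank. All are initially empty. The invariant is that the matrix $(L(C[b]))_{b\in B_r,\,C\in C_r}$ is square and invertible. In particular, $\sum_r|B_r|\le D_W$.

For a term $t$ of rank $r$, let $obs(t)=(L(C[t]))_{C\in C_r}$. The vectors $obs(b)$ with $b\in B_r$ form a basis of $\mathbb F_2^{C_r}$.

A *linear automaton* has a vector space for each rank and a multilinear map for each operator, and evaluates terms bottom-up. The table defines such an automaton $\mathcal A$ over $\Psi_W$. A constant $\psi$ evaluates to $obs(\psi)$. A binary operator $\psi$ maps each pair of basis vectors $(obs(b),obs(b'))$ to $obs(\psi(b,b'))$. We also define a linear functional on rank 0 by $out(obs(b))=L(b)$ for $b\in B_0$.

A term $t$ is *faulty* if $\mathcal A(t)\ne obs(t)$, or if it has rank 0 and $out(\mathcal A(t))\ne L(t)$.

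**Lemma 13.** *Given a faulty term $t$, a procedure EXTEND adds a subterm of $t$ and a context to the table, preserving the invariant.*

*Proof.* It suffices to find a subterm $s$ and a context $C$ such that
$$obs(s)=\sum_b\alpha_b\,obs(b)\quad\text{but}\quad L(C[s])\ne\sum_b\alpha_b\,L(C[b]).$$
Indeed, subtracting this combination from the new row leaves $(0,\dots,0,1)$.

If $\mathcal A(t)=obs(t)$, take $s=t$ and $C=x$. Otherwise, choose a minimal subterm on which $\mathcal A$ and $obs$ differ, say in coordinate $C$. It has the form $\psi(s_1,s_2)$. Write $obs(s_1)=\sum\alpha_b\,obs(b)$ and $obs(s_2)=\sum\beta_{b'}\,obs(b')$. Then the first and the last of the following values differ:
$$L(C[\psi(s_1,s_2)]),\qquad\sum_b\alpha_bL(C[\psi(b,s_2)]),\qquad\sum_{b,b'}\alpha_b\beta_{b'}L(C[\psi(b,b')]).$$
If the first two differ, take $s_1$ and $C[\psi(x,s_2)]$. Otherwise, $s_2$ and $C[\psi(b,x)]$ work for some $b$. ∎

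The next lemma keeps the queries small. Its proof follows Knuth's generalisation of Dijkstra's algorithm [20]. A term is in *shared form* if it is stored as a DAG in which repeated subterms may be represented once.

**Lemma 14.** *Given a linear automaton of total dimension $e$ over a signature of bounded arity, one can compute in polynomial time a set $U$ of at most $e$ terms in shared form with the following property. The vector of every term $t$ is a sum of vectors of terms in $U$ that have the same rank and size at most $|t|$.*

*Proof.* A *candidate* is a term $\psi(u_1,\dots,u_m)$ with all $u_i\in U$. Starting from $U=\emptyset$, repeatedly add a smallest candidate whose vector is outside the span obtained so far for its rank. This stops after at most $e$ rounds. Sizes are stored in binary, and the sizes of the added terms never decrease.

By induction on $t$ and multilinearity, it suffices to prove the property when $t$ is a candidate over the final set $U$. Consider the moment just before a term larger than $t$ is first added, or the end if this never happens. The arguments of $t$ are then already in $U$. So the vector of $t$ is in the current span, as otherwise a term of size at most $|t|$ would be added next. ∎

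### 5.2 From graphs to terms

A *conflict* is a pair $p(t_1,\dots,t_m)$, $q(t_1,\dots,t_m)$ on which $\mathcal A$ differs, where $(p,q)$ is a $W$-law. The two terms have the same value, and hence the same size and the same vector $obs$. One of them is therefore faulty. The difference of their evaluations is multilinear in the $\mathcal A(t_i)$. So a smallest conflict, if there is any, is found by trying all laws with arguments from the set $U$ of Lemma 14. There are $(w+1)^{O(w)}$ laws, each with at most four variables.

Let $H$ be a deterministic $\Omega$-grammar. A *disagreement* is an $\Omega$-term $t$ of rank 0 with $out(\mathcal A(\hat t))\ne H(t)$. Consider the linear automaton over $\Omega$ that pairs $\mathcal A(\hat t)$ with the unit vector of the nonterminal deriving $t$, or with zero if there is none. A linear functional of this pair tells whether $t$ is a disagreement. So Lemma 14 also finds a smallest disagreement.

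**Algorithm 1: The procedure AUDIT**

```
Data: H deterministic, and g = EQUALS?(H), with g = ⊥ or g ∉ L
if g = ⊥ then
    z ← ∞
else
    z ← the number of edges of g
    t0 ← a Ψ_{4w}-term for g                       (Lemma 3)
loop
    if g ≠ ⊥ and t0 is faulty then EXTEND(t0)
    else if there is a conflict of size at most z then
        EXTEND(a faulty term of a smallest conflict)
    else if there is no disagreement then return ⊥
    else
        t ← a smallest disagreement
        if H(t) ≠ L(t) then return t else EXTEND(t̂)
```

**Lemma 15.** *AUDIT terminates. If $g\ne\bot$, it returns an $\Omega$-term $t$ with $H(t)\ne L(t)$, and both $t$ and all terms passed to EXTEND have size at most $z$. If $g=\bot$, it either returns a term with $H(t)\ne L(t)$, or returns $\bot$, in which case $H$ is complete.*

*Proof.* Each iteration that does not return passes a faulty term to EXTEND. This can happen at most $D_W$ times, counted over all calls of AUDIT.

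Let $g\ne\bot$. Then $g\in\mathcal L(H)\setminus L$, so $H$ accepts some term $s$ with value $g$. In particular, $g$ has width at most $w$, and Lemma 3 provides $t_0$. When the test for disagreements is reached, $t_0$ is not faulty, so $out(\mathcal A(t_0))=0$. By Lemma 4, $\hat s\sim_W t_0$. Every subterm rewritten on the way has size at most $z$, and there is no conflict of size at most $z$. Hence $\mathcal A(\hat s)=\mathcal A(t_0)$, and $s$ is a disagreement of size $z$. A smallest disagreement therefore exists and has size at most $z$.

Let $g=\bot$, and suppose that AUDIT returns $\bot$. There are then no conflicts and no disagreements. By Lemma 4, $H(t)=out(\mathcal A(\hat t))$ depends only on the value of $t$. So $H$ is complete. ∎

### 5.3 The learning algorithm

The hypothesis is built in the manner of [26]. The learner keeps a subterm-closed set $S$ of live $\Omega$-terms and a set $K$ of $\Omega$-contexts. Initially, $S=\emptyset$ and $K$ contains only the trivial context $x$.

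For any $\Omega$-term $s$, let $row(s)$ consist of its rank and the set of those $C\in K$ for which $L(C[s])=1$. The grammar $H$ has the production
$$row(s)\to\psi(row(s_1),\dots,row(s_m))$$
for every $s=\psi(s_1,\dots,s_m)\in S$. Its initial nonterminals are the rows that contain $x$.

A procedure SPLIT takes terms $s=\psi(s_1,\dots,s_m)$ and $s'=\psi(s'_1,\dots,s'_m)$ such that $row(s_i)=row(s'_i)$ for all $i$, while some $C\in K$ distinguishes $s$ from $s'$. Exchanging one argument at a time, it finds an $i$ for which
$$C[\psi(s'_1,\dots,s'_{i-1},x,s_{i+1},\dots,s_m)]$$
distinguishes $s_i$ from $s'_i$. It adds this context to $K$.

Such a pair exists in $S$ whenever $H$ is not deterministic. A pair is also available when a deterministic $H$ accepts a term $t$ with $L(t)=0$. The nonterminal at the root of $t$ then differs from $row(t)$. Take a minimal subterm $s$ whose nonterminal differs from $row(s)$, and a term $s'\in S$ that gave rise to the production used at $s$.

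Finally, let DECOMPOSE be a procedure that, given a graph, returns an $\Omega$-term for it or fails.

**Algorithm 2: The procedure LEARN**

```
loop
    while H is not deterministic do SPLIT
    g ← EQUALS?(H)
    if g ≠ ⊥ and MEMBER?(g) then
        t ← DECOMPOSE(g); if this fails then give up
    else
        t ← AUDIT(H, g); if t = ⊥ then return H
    if L(t) = 1 then add the subterms of t to S
    else SPLIT, using t
```

**Lemma 16.** *LEARN either gives up because DECOMPOSE fails on a member of $L$, or returns $G_{L,\Omega}$, which then generates $L$. It takes at most $|G_{L,\Omega}|+1$ rounds. Apart from the calls to DECOMPOSE, its running time is polynomial in $|G_{L,\Omega}|$, $D_{5w}$, $(w+1)^w$, $n$, and the size of $\Omega$. The degree depends only on the maximal arity in $\Omega$.*

*Proof.* *Progress.* By Lemma 15, every round that does not stop obtains a term $t$ with $H(t)\ne L(t)$. The partition of all $\Omega$-terms by rows lies between the partition by rank and $\equiv$, and each SPLIT properly refines it. Since each rank has at most one class that is not live, there are at most $\nu_\Omega$ splits.

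Suppose that $L(t)=1$, and that every production of $G_{L,\Omega}$ used in $t$ is also used in a member of $S$. Equivalent terms have equal rows, so by induction $row(s)$ derives $s$ in $H$ for every subterm $s$ of $t$. Then $H$ accepts $t$, a contradiction. Each enlargement of $S$ thus brings in a new production of $G_{L,\Omega}$. This gives the bound on the number of rounds.

*Correctness.* A returned grammar $H$ is deterministic, complete, and generates $L$. Terms derived from the same nonterminal are therefore equivalent. Since $row(s)$ derives $s$ for all $s\in S$, equality of rows coincides with $\equiv$ on $S$. So $H$ is a subgrammar of $G_{L,\Omega}$, up to renaming. Each production of $G_{L,\Omega}$ is needed for some accepted term, so the two grammars are equal.

*Cost before the first $\bot$.* All terms added to $S$ or passed to EXTEND or SPLIT have size at most $n$. A nontrivial new context arises from an old one by adding one operator and boundedly many such terms. There are at most $\nu_\Omega+D_W$ such additions. All queried graphs thus have polynomial size. By Lemma 14, each step takes polynomial time.

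*Cost after the first $\bot$.* The terms found by AUDIT may now be exponentially large, so we keep all terms in shared form. Lemma 14 builds its terms from scratch in each call, and hence their shared size is polynomial. As before, each context is assembled from polynomially many such terms. All steps can be carried out on the shared forms.

It remains to determine $L(t)$ for a term in shared form. We know a grammar $H^*$ for $L$. Add to it productions that generate only the value of $t$, using one fresh nonterminal for each position of the shared form. The teacher answers $\bot$ to the resulting grammar exactly if $L(t)=1$. A counterexample to this query need not be read. ∎

We can now prove the main result.

**Theorem 17.** *There is a deterministic MAT learner that, for every regular language $L$, returns $G_L$ in time polynomial in $|G_L|$ and $n$. Neither the learner nor the polynomial depends on $L$ or its width.*

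*Proof.* For $j=\rho,\rho+1,\dots$, run LEARN with $\Omega=\Psi_{4j}$ and $w=4j$. As DECOMPOSE, use Lemma 3 with parameter $j$. The run with $j=k$ cannot give up, so some run with $j\le k$ returns a complete grammar for $L$.

For $i\le4j$, deleting its nonterminals of rank greater than $i$ leaves a grammar for exactly the members of $L$ of width at most $i$. Equivalence queries for $i=0,\dots,4j$ therefore reveal the width of $L$, and with it $k$. A final run with $j=k$ returns $G_L$.

Let $\nu=\nu_{\Psi_{4k}}$. In every run, the arity is at most 2, $\nu_\Omega\le\nu$, and $D_{5w}\le D_{20k}$. Moreover, $G_{L,\Omega}$ has at most $|\Omega|(\nu+1)^2$ productions. By Lemmas 3, 11, and 16, the total time is
$$\big((k+1)^k(\nu+1)(n+1)\big)^{O(1)}.$$

It remains to bound $(k+1)^k$. If $k=\rho$, it is a constant. Otherwise, some member of $L$ has a decomposition of width $k$ with a cluster $X$ such that $|\partial X|=k$. In its standard term, we may replace $\mu(X)$ by any of its $k!$ permutations. This gives $k!$ different operators at $X$, each occurring in a term accepted by $G_L$. Hence $|G_L|\ge k!$, and $(k+1)^k$ is polynomial in $|G_L|$. ∎

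**Theorem 18.** *Fix a separable signature $\Omega$ such that an $\Omega$-term for a given graph of rank 0 can be found in polynomial time whenever one exists. For the recognisable languages $L$ covered by $\Omega$, the grammar $G_{L,\Omega}$ is MAT learnable in time polynomial in $\nu_\Omega$ and $n$. This applies to every $\Psi_w$ and every $\Delta_r$.*

*Proof.* DECOMPOSE never fails on a member of $L$, and $D_W$ is polynomial in $\nu_\Omega$ by Lemma 10. So is $|G_{L,\Omega}|$, since $\Omega$ is fixed. Lemma 16 gives the first claim.

The signatures $\Psi_w$ and $\Delta_r$ are separable by Lemmas 7 and 8. For fixed $w$, the algorithm of Oum and Seymour [23] takes an integer-valued symmetric submodular function that vanishes on $\emptyset$, and finds in polynomial time a branch-decomposition of width at most $w$ if one exists. Applied to $X\mapsto|\partial X|$, it yields $\Psi_w$-terms.

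For $\Delta_r$, we process the DAG bottom-up, as in [6]. For each edge and each sequence of at most $r$ nodes, we record a term, if there is one, for the sub-DAG starting with that edge and having that external sequence. The records for the outgoing edges of a node can be joined by 2-concatenation exactly if they have the same external sequence and overlap only there. For fixed $r$, there are polynomially many $a$-concatenations of the results to try. ∎

Three remarks on complexity are in order. First, the inequality $|G_L|\ge k!$ reflects that $G_L$ has productions for every ordering of a boundary. Together with Lemma 3, it shows that a graph can be parsed with respect to $G_L$ in time polynomial in both: compute one $\Psi_{4k}$-term and evaluate it, or reject if none is found.

Second, the grammar of [5] for an ordered DAG language uses fewer operators than $G_L$ and may be much smaller. Theorem 18 is polynomial in this smaller size for each fixed rank, whereas the bound stated in [5] is uniform in the rank. We do not improve that bound on its own class.

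Third, in Theorem 18 the degree of the polynomial for $\Psi_w$ grows with $w$. We leave open whether the grammar of optimal width can be learned with a degree independent of the width.

## References

1. K. Abrahamson and M. Fellows. Finite automata, bounded treewidth and well-quasiordering. In *Graph Structure Theory*, Contemporary Mathematics 147, 1993.
2. D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75:87–106, 1987.
3. E. Arrighi, H. Fernau, M. de Oliveira Oliveira, and P. Wolf. Order reconfiguration under width constraints. In *MFCS*, 2021.
4. A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *Journal of the ACM*, 47(3), 2000.
5. H. Björklund, J. Björklund, and P. Ericson. On the regularity and learnability of ordered DAG languages. In *CIAA*, 2017. Numbering follows the version with full proofs.
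6. H. Björklund, F. Drewes, and P. Ericson. Between a rock and a hard place: uniform parsing for hyperedge replacement DAG grammars. In *LATA*, 2016.
7. H. Björklund, F. Drewes, and P. Ericson. Parsing weighted order-preserving hyperedge replacement grammars. In *Mathematics of Language*, 2019.
8. H. L. Bodlaender and T. Kloks. Efficient and constructive algorithms for the pathwidth and treewidth of graphs. *Journal of Algorithms*, 21(2):358–402, 1996.
9. M. Bojańczyk and M. Pilipczuk. Definability equals recognizability for graphs of bounded treewidth. In *LICS*, 2016.
10. M. Bojańczyk and M. Pilipczuk. Optimizing tree decompositions in MSO. In *STACS*, 2017.
11. B. Courcelle. The monadic second-order logic of graphs I: Recognizable sets of finite graphs. *Information and Computation*, 85:12–75, 1990.
12. B. Courcelle and J. Lagergren. Equivalent definitions of recognizability for sets of graphs of bounded tree-width. *Mathematical Structures in Computer Science*, 6(2), 1996.
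13. A. Doumane, S. Humeau, and D. Pous. A finite presentation of graphs of treewidth at most three. arXiv:2411.18176, 2024.
14. F. Drewes and J. Högberg. Query learning of regular tree languages: How to avoid dead states. *Theory of Computing Systems*, 40(2):163–185, 2007.
15. F. Drewes, H.-J. Kreowski, and A. Habel. Hyperedge replacement graph grammars. In *Handbook of Graph Grammars*, volume 1, pages 95–162. World Scientific, 1997.
16. A. Habrard and J. Oncina. Learning multiplicity tree automata. In *ICGI*, 2006.
17. S. Hara and T. Shoudai. Polynomial time MAT learning of c-deterministic regular formal graph systems. In *IIAI AAI*, 2014.
18. G. van Heerdt, T. Kappé, J. Rot, and A. Silva. Learning pomset automata. In *FoSSaCS*, 2021.
19. A. Kalampakas. Width-bounded equational derivations for finite graph expressions. arXiv:2609.08325, 2026.
20. D. E. Knuth. A generalization of Dijkstra's algorithm. *Information Processing Letters*, 6(1), 1977.
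21. J. Kopystiański and J. Otop. Learning tree automata with term rewriting. arXiv:2605.07710, 2026.
22. N. Labai and J. A. Makowsky. On the exact learnability of graph parameters: The case of partition functions. In *MFCS*, 2016.
23. S. Oum and P. Seymour. Testing branch-width. *Journal of Combinatorial Theory, Series B*, 97(3), 2007.
24. N. Robertson and P. Seymour. Graph minors X: Obstructions to tree-decomposition. *Journal of Combinatorial Theory, Series B*, 52(2), 1991.
25. N. Robertson and P. Seymour. Graph minors XIII: The disjoint paths problem. *Journal of Combinatorial Theory, Series B*, 63(1), 1995.
26. Y. Sakakibara. Learning context-free grammars from structural data in polynomial time. *Theoretical Computer Science*, 76:223–242, 1990.
27. T. Shoudai, S. Matsumoto, Y. Suzuki, and T. Uchida. Distributional learning of graph languages generated by fixed-interface clause systems. arXiv:2604.26333, 2026.
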